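\documentclass[reprint,pre,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RS}{\mathcal{S}}
\newcommand{\av}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Thermodynamic cost of an almost reversible quantum computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much heat is needed to map a single $n$-qubit pure state to another, when one quantum channel performs the map exactly and a second channel undoes it with fidelity at least $\cos^2\theta$. For basis states the heat does not grow with $n$, in line with Zurek's principle that only lost information must be paid for. We show that for superpositions it can grow linearly, and we determine the worst case. We use the Hamiltonian setting of Kolchinsky's generalized Zurek's bound, with finite baths. Fix $0<\theta<\pi/2$ and let $m=\lceil\pi/\theta\rceil-1$. For short protocols with $\nu\ge0$ bits of noise and $q\ge-\nu$ bits of heat, the worst-case tradeoff is $mq+(2m-1)\nu\ge n$, up to $O(\log n)$. In particular, heat $\lceil n/m\rceil$ always suffices at a noise that depends only on $\theta$. Conversely, some computations with simple channels in both directions require heat $n/m-o(n)$ from every protocol with noise $o(n)$ and description length $2^{o(n)}$. We also show that heat-free operation with vanishing error is guaranteed precisely when $n\theta\to0$.
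\end{abstract}

\maketitle

\section{Introduction}

The thermodynamics of computation rests on two complementary facts. Discarding information generates heat \cite{landauer}, and a computation that discards none can be run without generating any \cite{bennett}. The second fact is constructive. Given one machine that maps $x$ to $y$ and another that maps $y$ to $x$, both as wasteful as we like, Bennett's procedure of computing, copying and uncomputing combines them into a machine that maps $x$ to $y$ and leaves no garbage.

Zurek turned these facts into a formula for the cost of an individual computation, namely the conditional Kolmogorov complexity $K(x|y)$ \cite{zurek}. Kolchinsky \cite{kolchinsky} later derived from Hamiltonian dynamics that any computable protocol $\PP$ obeys
\begin{equation}
Q+N+K(\PP)\ge K(x|y)-O(1).\label{eq:zurek}
\end{equation}
Here $Q$ is the heat in units of $k_BT\ln2$, $N=-\log p(y|x)$ is the noise, and $K(\PP)$ is the description length of the protocol. Logarithms are in base 2. Ref.~\cite{kolchinsky} allows quantum dynamics, but its inputs and outputs belong to a fixed basis. It closes by suggesting the study of arbitrary pure states $\psi\to\phi$.

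As we will see, the inequality (\ref{eq:zurek}) carries over to pure states without difficulty. Our question concerns the other half of the theory. Suppose that $\phi$ is easily computed from $\psi$, and that $\psi$ is easily recovered from $\phi$, say with fidelity $99\%$. Can $\psi\to\phi$ then be carried out with little heat?

There are two reasons to expect so. For basis states, the heat in this situation is zero. For arbitrary pure states it is also zero if the recovery is perfect, because two families of pure states that can be converted into each other are related by a unitary \cite{cjw}. On the other hand, Bennett's procedure is unavailable, since it makes a copy.

We show that the answer is negative, and we find by how much. At fidelity $99\%$, the worst-case heat for a short, low-noise protocol on $n$ qubits is $n/31$ bits, to leading order. At a general fidelity $\cos^2\theta$, the worst-case heat per qubit is the staircase
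\begin{equation}
\frac1m,\qquad m=\Big\lceil\frac{\pi}{\theta}\Big\rceil-1.\label{eq:stair}
\end{equation}
We also determine how this heat can be traded for noise. Protocol complexity, the third resource in (\ref{eq:zurek}), is of little help: our lower bound depends on $\log K(\PP)$ where (\ref{eq:zurek}) has $K(\PP)$.

Section~\ref{sec:prelim} fixes the setting, and Sec.~\ref{sec:main} states the results. Section~\ref{sec:ex} describes the computations that attain the worst case. Earlier work is reviewed in Sec.~\ref{sec:prior}, and open questions in Sec.~\ref{sec:disc}. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Physical setup}

We adopt the setup of Ref.~\cite{kolchinsky}, with finite-dimensional systems and without a preferred logical basis. Inputs and outputs are unit vectors in the $n$-qubit space $\HH$. We write $\psi$ both for a vector and, as the argument or value of a map, for its projector. The computational subsystem may have any finite-dimensional state space that contains $\HH$. It may therefore include clean ancillas, as long as they are clean again after a successful run.

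The bath has eigenstates $|i\rangle$ with energies $\epsilon_i$, measured in units of $k_BT\ln 2$. Its initial state is drawn from the Gibbs distribution $\pi(i)\propto2^{-\epsilon_i}$. External driving produces a joint unitary $U$, and we call $\PP=(U,\epsilon)$ the protocol. Afterwards the bath is measured in its eigenbasis, and the subsystem is tested for the state $\phi$. A run is \emph{successful} if it passes this test. The success probability and the heat of the computation $\psi\to\phi$ are
\begin{align}
p&=\sum_{i,j}\pi(i)\,|\langle\phi,j|U|\psi,i\rangle|^2,\\
Q&=\frac1p\sum_{i,j}\pi(i)\,|\langle\phi,j|U|\psi,i\rangle|^2(\epsilon_j-\epsilon_i),
\end{align}
and the noise is $N=-\log p$. If $p=0$, we set $N=\infty$. For basis states these are the definitions of Ref.~\cite{kolchinsky}.

\subsection{Description of the protocol}

Let $K(\PP)$ be the length of the shortest self-delimiting program that specifies $n$ and the dimensions, and computes the energies and the entries of $U$ to any requested precision. The entries are needed with their phases, because the inputs are superpositions. We define $K(\FF)$ for a completely positive (CP) map $\FF$ in the same way.

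Following Vit\'anyi \cite{vitanyi}, a natural measure of the information about $\psi$ that is missing from $\phi$ is
\[
K(\psi|\phi)=\inf_{\FF}\big[K(\FF)-\log\langle\psi|\FF(\phi)|\psi\rangle\big],
\]
where $\FF$ ranges over computable trace-nonincreasing CP maps on $\HH$. The argument of Ref.~\cite{kolchinsky} then gives
\begin{equation}
Q+N+K(\PP)\ge K(\psi|\phi)-O(1).\label{eq:naive}
\end{equation}
Indeed, take for $\FF$ the map whose Kraus operators are $\sqrt{\pi(j)}\langle i|U^\dagger|j\rangle$, compressed to $\HH$. Jensen's inequality shows that $\langle\psi|\FF(\phi)|\psi\rangle\ge p\,2^{-Q}$.

\subsection{Recoverable computations}

Let $\EE$ and $\FF$ be channels on $\HH$, and let $0<\theta<\pi/2$. The computations that $\EE$ performs and $\FF$ approximately undoes form the set
\[
\RS(\EE,\FF,\theta)=\{(\psi,\phi):\EE(\psi)=\phi,\ \langle\psi|\FF(\phi)|\psi\rangle\ge\cos^2\theta\}.
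\]
We associate with $\theta$ the integer $m\ge2$ of (\ref{eq:stair}) and a gap $\gamma>0$:
\[
\frac{\pi}{m+1}\le\theta<\frac\pi m,\qquad\gamma=\frac\pi m-\theta.
\]
If $\theta$ is fixed and $K(\FF)=O(\log n)$, the right side of (\ref{eq:naive}) is $O(\log n)$ throughout $\RS$.

For the pairs of basis states in $\RS$, the cost is indeed that small. Each output $y$ has at most $1/\cos^2\theta$ inputs $x$. It is enough to erase the index of $x$ among them, which takes $\lceil\log(1/\cos^{2}\theta)\rceil$ bits of heat. When the fidelity exceeds $1/2$ the input is unique, and a permutation does the job with $Q=N=0$.

\section{Main results}\label{sec:main}

\subsection{Cost of an individual recoverable computation}

Our first result exhibits a single computation that is expensive for all protocols at once. Throughout, $C$ and $C'$ denote absolute constants.

\begin{result}\label{res:lower}
Let $m\ge2$ and $L,\ell\ge0$ be integers, and let $n\ge mL+(m-1)\ell+5m$. There are channels $\EE,\FF$ of complexity $O(\log n)$ and a pair $(\psi,\phi)\in\RS(\EE,\FF,\frac{\pi}{m+1})$ with the following property. For the computation $\psi\to\phi$, every computable protocol satisfies at least one of
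\begin{equation}
\begin{aligned}
Q+N+\log K(\PP)&\ge L-C\log n,\\
N+\log K(\PP)&\ge\ell-C\log n.
\end{aligned}\label{eq:lower}
\end{equation}
The same holds for $\phi\to\psi$, with $L$ and $\ell$ exchanged.
\end{result}

The derivation is in Appendix~\ref{app:lower}. To read (\ref{eq:lower}) as a tradeoff, fix $\theta$ and budgets $\nu\ge0$ for noise, $q\ge-\nu$ for heat, and $\kappa\ge1$ for complexity. (Every protocol has $Q+N\ge0$, by the Jensen argument above.) Suppose that
\begin{equation}
mq+(2m-1)(\nu+\log\kappa)\le n-C'm\log n.\label{eq:converse}
\end{equation}
Let $\ell$ be the least integer above $\nu+\log\kappa+C\log n$, and $L$ the least integer above $q+\nu+\log\kappa+C\log n$. For $C'=2C+7$ and $n\ge2$, these values are admissible in Result~\ref{res:lower}. Hence, for some channels of complexity $O(\log n)$, the set $\RS(\EE,\FF,\theta)$ contains a computation for which no protocol has $Q\le q$, $N\le\nu$ and $K(\PP)\le\kappa$.

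Two consequences are worth noting. First, both $K(\psi|\phi)$ and $K(\phi|\psi)$ are $O(\log n)$ for this pair, as they are for the computation that does nothing. These two quantities therefore do not determine the cost. Second, we may take $L=\ell\approx n/(2m-1)$. Then $\psi\to\phi$ and $\phi\to\psi$ both generate extensive heat under short, low-noise protocols, so the cost is not the change of any state function.

\subsection{Achievability and the worst-case tradeoff}

Our second result shows that the coefficients of $q$ and $\nu$ in (\ref{eq:converse}) are optimal.

\begin{result}\label{res:upper}
Let $\EE,\FF$ be any channels on $n$ qubits, and let $0<\theta<\pi/2$. Suppose that integers $\nu\ge0$ and $q\ge-\nu$ satisfy
\begin{equation}
mq+(2m-1)\nu\ge n.\label{eq:frontier}
\end{equation}
Then there is one protocol such that, for every pair in $\RS(\EE,\FF,\theta)$, each successful run generates heat exactly $q$, and
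\[
N\le\nu+C\log(4/\gamma).
\]
If the channels are computable, $\theta$ is fixed and $q,\nu\le n$, the protocol can be chosen with $K(\PP)\le K(\EE)+K(\FF)+O(\log n)$.
\end{result}

The proof, in Appendix~\ref{app:upper}, uses an explicit finite bath and takes no quasistatic limit. It also covers an imperfect forward channel. If the forward and backward fidelities are at least $\cos^2\theta_1$ and $\cos^2\theta_2$, with $\theta_1,\theta_2\ge0$ and $\theta=\theta_1+\theta_2$, the same bounds on heat and noise hold under the condition
\begin{equation}
(m-1)(q+2\nu)\ge n.\label{eq:noisy}
\end{equation}

For fixed $\theta$, Results~\ref{res:lower} and~\ref{res:upper} identify (\ref{eq:frontier}) as the worst-case tradeoff for channels and protocols of polynomial description length, up to $O(\log n)$. Setting $\nu=0$ gives the staircase (\ref{eq:stair}). Heat $\lceil n/m\rceil$ suffices at constant noise, while heat $n/m-o(n)$ may be required even with budgets $\nu=o(n)$ and $\kappa=2^{o(n)}$. Setting $q=0$ shows that the worst-case price of avoiding heat is a noise of $n/(2m-1)+O(\log n)$. Table~\ref{tab:stair} lists some values.

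\begin{table}
\begin{tabular}{|c|c|c|}
\hline
Recovery & Heat per qubit & Noise per qubit\\
fidelity & at low noise & at zero heat\\
\hline\hline
$(0,\,1/4]$ & $1/2$ & $1/3$\\
$(1/4,\,1/2]$ & $1/3$ & $1/5$\\
$(1/2,\,\cos^2\frac\pi5]$ & $1/4$ & $1/7$\\
$(\cos^2\frac\pi5,\,3/4]$ & $1/5$ & $1/9$\\
$0.99$ & $1/31$ & $1/61$\\
\hline
\end{tabular}
\caption{\label{tab:stair}Worst-case costs as $n\to\infty$. For basis states, every entry of the last two columns would be zero.}
\end{table}

\subsection{Nearly noiseless operation}

Result~\ref{res:upper} leaves a constant amount of noise. Our third result concerns success probabilities close to one. Let $H_2$ be the binary entropy and put
\[
\eta=3n\theta+H_2(\theta).
\]

\begin{result}\label{res:clean}
Let $0<\theta\le1/2$.

(i) For any channels $\EE,\FF$ and any $0<\delta<1$, there is a protocol that achieves, throughout $\RS(\EE,\FF,\theta)$,
\begin{equation}
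p\ge1-\delta,\qquad Q\le C(1+\eta)/\delta.\label{eq:clean1}
\end{equation}

(ii) If $\eta\le1/2$, there is also a protocol that exchanges no heat in any run and achieves, throughout $\RS(\EE,\FF,\theta)$,
\begin{equation}
p\ge1-C\eta\log(1/\eta).\label{eq:clean2}
\end{equation}

(iii) There are channels $\EE,\FF$ such that every protocol that exchanges no heat in any run has $p\le2^{5-n\theta/2\pi}$ on some pair in $\RS(\EE,\FF,\theta)$.
\end{result}

Parts (i) and (ii) are derived in Appendix~\ref{app:clean}, and part (iii) in Appendix~\ref{app:lower}. Thus Bennett's conclusion survives, with vanishing error, when $n\theta\to0$. It fails completely when $n\theta\to\infty$. At the end of Appendix~\ref{app:lower} we check that the worst-case error stays away from zero whenever $n\theta$ does. In terms of fidelity, the recovery error must be $o(1/n^2)$, whereas any error below $1/2$ suffices for basis states.

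\section{Examples}\label{sec:ex}

\subsection{Example 1: Two branches}

Let $s$ and $r$ be unknown states of two kinds of particles, carrying about $L$ and $\ell$ qubits respectively. Consider
\[
|\psi\rangle=\frac{|s\rangle+|s,s,r\rangle}{\sqrt2},\qquad
|\phi\rangle=\frac{|\varnothing\rangle+|s,r\rangle}{\sqrt2},
\]
where terms with different particle numbers are orthogonal. These states fit in $n\approx2L+\ell$ qubits. Removing one $s$ particle maps $\psi$ exactly to $\phi$. The superposition survives because both branches lose the same thing. Removing one $r$ particle from $\phi$, when there is one, recovers $\psi$ with fidelity $1/4$. There are two evident protocols for $\psi\to\phi$.

\vspace{4pt}\noindent 1) \emph{Discarding.} We remove an $s$ particle and pass it to the bath. This gives $Q\approx L$ and $N\approx0$, which meets the first line of (\ref{eq:lower}).

\vspace{4pt}\noindent 2) \emph{Guessing.} We run the recovery backward, drawing a particle from the bath in the hope that its state is $r$. This gives $Q\approx-\ell$ and $N\approx\ell$, which meets the second line of (\ref{eq:lower}). It also saturates (\ref{eq:naive}), but only at exponentially small success probability.

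\vspace{4pt}
If $s$ and $r$ were classical strings, a surplus copy could be uncomputed against another copy, and a missing copy could be duplicated. Neither move is available for unknown quantum states.

\subsection{Example 2: Many branches}\label{sec:family}

More branches make the recovery more accurate. Let $s$ and $r$ be unit vectors in dimensions $d=m2^L+1$ and $d'=m2^\ell+1$. Write
\[
|j,k\rangle=|s\rangle^{\otimes j}|r\rangle^{\otimes k}\in\mathrm{Sym}^j(\CC^d)\otimes\mathrm{Sym}^k(\CC^{d'}),
\]
and call this space the sector $(j,k)$. We embed the $2m$ sectors $(0,0),(1,0),(1,1),\dots,(m,m-1)$ as orthogonal subspaces of $\HH$, and set
\begin{equation}
|\psi\rangle=\sum_{j=1}^mc_j|j,j-1\rangle,\quad
|\phi\rangle=\sum_{j=1}^mc_j|j-1,j-1\rangle,\label{eq:family}
\end{equation}
with $c_j=\sqrt{2/(m+1)}\,\sin\frac{j\pi}{m+1}$.

The channel $\EE$ projects onto the sum of the sectors $(j,j-1)$ or onto its complement. In the first case it applies the inclusions $\mathrm{Sym}^j\subset\mathrm{Sym}^{j-1}\otimes\CC^d$ coherently and traces out the last factor. In the second case it does nothing. The channel $\FF$ removes an $r$ particle in the same way from the sectors $(j,j)$ with $j\ge1$. Neither channel depends on $s$ or $r$. We have $\EE(\psi)=\phi$ and
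\[
\langle\psi|\FF(\phi)|\psi\rangle=\Big(\sum_{j=2}^mc_jc_{j-1}\Big)^2=\cos^2\frac{\pi}{m+1}.
\]

A round trip sheds one particle of each kind. For large $m$ the state hardly changes, since its particle numbers were uncertain to begin with. Result~\ref{res:lower} is proved for these states, with $s$ and $r$ drawn at random.

\section{Relation to prior work}\label{sec:prior}

The algorithmic cost of individual computations was developed in Refs.~\cite{zurek,bglvz,kw,kolchinsky}. Ebtekar and Hutter \cite{eh} placed (\ref{eq:zurek}) within a general family of fluctuation inequalities for Markov processes. In all of this work the logical states are classical. Our results do not conflict with it. They show that its achievability statements depend on that assumption.

Chefles, Jozsa and Winter \cite[Corollary 1]{cjw} proved that two finite families of pure states that are exactly interconvertible are unitarily equivalent. This is the case $\theta=0$ of our question. Result~\ref{res:clean} describes how stable their statement is, when the unitary may be chosen at random.

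Faist \emph{et al.}\ \cite{faist} determined the work cost of a specified quantum channel, using the maps with bounded $\TT(1)$ that also appear in our proofs. Bedingham and Maroney \cite{bm} showed that operations on ensembles of nonorthogonal states can cost more than Landauer's bound. Neither work relates the cost to the fidelity of recovery.

The closest result is due to Chiribella, Meng, Renner and Yung \cite{cmry}. They showed that performing a family of state transformations with fidelity $F$ consumes at least $\log(F/F_{\rm rev})$ clean qubits, where $F_{\rm rev}$ is the best fidelity of the reversed task. They also showed that this bound is attained for deterministic classical computations and for cloning. For the family (\ref{eq:family}) their bound is at most two bits, while the cost is linear in $n$ by Lemma~\ref{lem:avg} below. Result~\ref{res:upper} supplies, in our setting, a bound in the opposite direction: the largest cost compatible with a given reverse fidelity.

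Several of our tools are borrowed. Hiding the loss of a copy in a superposition of copy numbers is the mechanism of coherent state exchange \cite{ltw}, a form of embezzlement \cite{vdh}. The estimate for a single pair of sectors is Werner's cloning argument \cite{werner}. The thresholds $\cos\frac{\pi}{m+1}$ and the sine profile are those of the Haagerup--de la Harpe theorem on the numerical radius of a nilpotent contraction \cite{hdlh}, and Appendix~\ref{app:upper} proves a robust two-step variant of it. Baths with exponential degeneracy \cite{ho}, the rounding of Gaussian matrices by polar decomposition \cite{bks}, and the Petz map \cite{petz} are also standard.

\section{Discussion}\label{sec:disc}

Classically, a computation has two separate requirements. A low noise requires that the output be predictable from the input, and a low sum of heat and noise requires that the input be recoverable from the output. Copying lets one satisfy both with a single protocol. For quantum states, each requirement may be easy to meet alone while the two are incompatible, and (\ref{eq:frontier}) measures the largest possible conflict.

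Our tradeoff is a worst-case law. It does not give the cost of each particular pair, and a formula for that cost would have to treat the two directions jointly. The protocols of Result~\ref{res:upper} have short descriptions, but we make no claim about their gate count. We have also not found the optimal dependence on $\delta$ in (\ref{eq:clean1}), or the exact heat per qubit at a prescribed success probability. Finally, our upper bounds use the purity of both states, and the corresponding problem for mixed states is left open.

\appendix

\section{DERIVATION OF (\ref{eq:lower})}\label{app:lower}

We use the states (\ref{eq:family}), with $s$ and $r$ independent and uniform on their unit spheres. The two channels are computable from $(n,m,L,\ell)$, so their complexity is $O(\log n)$.

\subsection{Average success probability}

Let $D_j=\binom{d+j-1}{j}$ be the dimension of $\mathrm{Sym}^j(\CC^d)$, and define $D'_j$ likewise. For $1\le j\le m$,
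\begin{equation}
\frac{D_{j-1}}{D_j}=\frac{j}{d+j-1}\le\frac1{2^L+1},\label{eq:ratio}
\end{equation}
with equality at $j=m$. The same holds for $D'_j$ with $\ell$ in place of $L$. Each sector in our list is thus at least twice as large as the one before. Since $D_m\le[e(2^L+1)]^m$, and similarly for $D'_m$, the total dimension is at most
\begin{align*}
2D_mD'_{m-1}&\le2e^{2m}(2^L+1)^m(2^\ell+1)^{m-1}\\
&\le(2e)^{2m}\,2^{mL+(m-1)\ell}\le2^n.
\end{align*}
The sectors therefore fit in $\HH$.

\begin{lemma}\label{lem:avg}
For every CP map $\TT$ on $\HH$,
\[
\av\langle\phi|\TT(\psi)|\phi\rangle\le2^{-L}\|\TT(1)\|+2^{-\ell}\|\TT^\dagger(1)\|.
\]
\end{lemma}

\begin{proof}
Let $M_t$ be Kraus operators of $\TT$. For $1\le j,k\le m$, let $X_{jk}$ be the random vector with components $\langle k-1,k-1|M_t|j,j-1\rangle$. The left side equals $\av\|\sum_{j,k}c_jc_kX_{jk}\|^2$. Put $\Delta=j-k+1$. Replacing $s$ by $e^{i\vartheta}s$ multiplies $X_{jk}$ by $e^{i\Delta\vartheta}$, so terms with different $\Delta$ are orthogonal on average. For fixed $\Delta$ the coefficients $c_jc_k$ sum to at most one. The left side is therefore at most
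\[
\sum_\Delta\ \max_{j-k+1=\Delta}\av\|X_{jk}\|^2.
\]

Suppose $\Delta\ge1$, so that the output has $\Delta$ fewer copies of $s$ than the input. Fix $r$. In the output, bound the projector $s^{\otimes(k-1)}$ by the projector onto $\mathrm{Sym}^{k-1}$. This replaces the output by a projector $\Pi$ of rank $D_{k-1}$ that does not depend on $s$. The average of $s^{\otimes j}$ is the maximally mixed state on $\mathrm{Sym}^j$, so the averaged input is at most $1/D_j$. By (\ref{eq:ratio}),
\[
\av\|X_{jk}\|^2\le\frac{\tr\Pi\TT(1)}{D_j}\le\frac{\|\TT(1)\|}{(2^L+1)^{\Delta}}.
\]
If $\Delta\le0$, the input has $1-\Delta$ fewer copies of $r$ than the output. The same argument applied to $\TT^\dagger$, with $s$ fixed, gives the bound $\|\TT^\dagger(1)\|/(2^\ell+1)^{1-\Delta}$. Summing the two geometric series proves the lemma.
\end{proof}

Given a protocol and a real number $h$, let $\TT_h$ be the map whose Kraus operators are $\sqrt{\pi(i)}\langle j|U|i\rangle$, compressed to $\HH$, for all $i,j$ with $\epsilon_j-\epsilon_i\le h$. Then
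\[
J(h)=\langle\phi|\TT_h(\psi)|\phi\rangle
\]
is the probability that a run succeeds and generates heat at most $h$. Unitarity gives $\TT_h^\dagger(1)\le1$. It also gives $\TT_h(1)\le2^h$, because $\pi(i)\le2^h\pi(j)$ for the retained terms. Hence $J(h)\le\min\{1,2^h\}$ for all unit vectors, and
\begin{equation}
\av J(h)\le2^{h-L}+2^{-\ell}.\label{eq:avgJ}
\end{equation}
For the computation $\phi\to\psi$ we apply Lemma~\ref{lem:avg} to $\TT_h^\dagger$, which exchanges $L$ and $\ell$.

\subsection{One pair for all protocols}

We use L\'evy's lemma \cite{ledoux}: a $1$-Lipschitz real function on the unit sphere of $\CC^d$ differs from its mean by more than $C\sqrt{u/d}$ with probability at most $2e^{-u}$. In this subsection $C$ may grow from line to line.

The vectors $\psi$ and $\phi$ are $m$-Lipschitz in each of $s$ and $r$. The quantity $\sqrt{J(h)}$ is the norm of a sesquilinear function of $(\phi,\psi)$, bounded by $\zeta=\min\{1,2^{h/2}\}$. It is therefore $2m\zeta$-Lipschitz in each of $s$ and $r$. Apply L\'evy's lemma first in $r$, and then in $s$ to the mean over $r$. With probability at least $1-4e^{-u}$,
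\[
\sqrt{J(h)}\le\av\sqrt{J(h)}+Cm\zeta\sqrt u\,\big(d^{-1/2}+d'^{-1/2}\big).
\]
We have $m\zeta^2/d\le2^{h-L}$ and $m\zeta^2/d'\le2^{-\ell}$. For $u\ge1$, squaring and using (\ref{eq:avgJ}) gives
\[
J(h)\le Cmu\,(2^{h-L}+2^{-\ell}).
\]

Take $u=K(\PP)+\ln[16(2n+1)]$, and form the union bound over all computable protocols, all integers $|h|\le n$, and both directions. By Kraft's inequality, the total failure probability is at most $1/2$. Fix $s$ and $r$ for which no failure occurs. The bound is trivial for $|h|>n$, and rounding $h$ up to an integer costs a factor of two. So, for every computable protocol and every real $h$,
\begin{equation}
J(h)\le\Lambda\,(2^{h-L}+2^{-\ell}),\qquad\Lambda=Cn^2K(\PP)\ge1.\label{eq:tail}
\end{equation}

It remains to bound the mean heat. If $p<n\Lambda2^{-\ell}$, the second line of (\ref{eq:lower}) holds. Otherwise, put $h_0=L-N-\log\Lambda\le L$. We use $J(h)\le2^h$ for $h\le-\ell$ and (\ref{eq:tail}) for $h>-\ell$:
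\begin{align*}
h_0-Q&\le\frac1p\int_{-\infty}^{h_0}J(h)\,dh\\
&\le\frac1p\Big[\frac{2^{-\ell}+\Lambda2^{h_0-L}}{\ln2}+(L+\ell)\Lambda2^{-\ell}\Big]\le4.
\end{align*}
The last step uses $\Lambda2^{h_0-L}=p$ and $L+\ell\le n$. This is the first line of (\ref{eq:lower}). The argument for $\phi\to\psi$ is identical, which completes the proof of Result~\ref{res:lower}.

\subsection{Protocols without heat}

For Result~\ref{res:clean}(iii), we may assume $n\ge5m$, since otherwise the claimed bound exceeds one. Take $L=\ell=\lfloor(n-5m)/(2m-1)\rfloor$. Since $m<\pi/\theta$, this is at least $n\theta/2\pi-4$. A protocol that exchanges no heat has $p=J(0)$, so (\ref{eq:avgJ}) gives $\av p\le2^{1-L}\le2^{5-n\theta/2\pi}$.

Finally, suppose only that $n\theta\ge c$ for a constant $c>0$, and let $n$ be large. We show that the worst-case error without heat is bounded below in terms of $c$. Choose an integer $M$ with $\pi n/c\le M\le\pi n/c+1$, and let $d=\lfloor c'n\rfloor$ for a small $c'>0$. With a single kind of particle $s\in\CC^d$, take
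\[
|\psi\rangle=\sum_{j=1}^Mc_j|s\rangle^{\otimes(2j-1)},\qquad
|\phi\rangle=\sum_{j=1}^Mc_j|s\rangle^{\otimes(2j-2)},
\]
where $c_j$ is the sine profile of length $M$. These states live in dimension at most $\binom{d+2M}{d}\le[e(1+2M/d)]^d$, which is at most $2^n$ if $c'$ is small enough in terms of $c$. Removing one particle maps $\psi$ to $\phi$. It maps $\phi$ to $\psi$ with fidelity $\cos^2\frac{\pi}{M+1}\ge\cos^2\theta$.

Let $\rho$ and $\sigma$ be the averages of $\psi$ and $\phi$ over $s$. For the first ratio bound below, note that consecutive dimensions obey $D_{i-1}/D_i\le\beta:=2M/(d+2M-1)$ for $i\le2M$, and that $\beta$ is bounded away from one. Let $\TT=\TT_0$ have Kraus operators $M_t$, and write $M_t=\sum_\Delta M_t^\Delta$ for their compressions from odd to even particle number, where $M_t^\Delta$ lowers the number by the odd integer $\Delta$. Let $X^\Delta_j$ be the vector with components $\langle s^{\otimes(2j-1-\Delta)}|M_t|s^{\otimes(2j-1)}\rangle$. As in Lemma~\ref{lem:avg},
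\[
\av p=\sum_\Delta\av\Big\|\sum_jc_jc_kX^\Delta_j\Big\|^2,\qquad 2k-2=2j-1-\Delta.
\]
Let $T_{jk}=\tr[\Pi_{2k-2}\TT(\Pi_{2j-1})]$, where $\Pi_i$ projects onto $\mathrm{Sym}^i$. Bounding one state by its projector and averaging the other gives
\[
\av\|X^\Delta_j\|^2\le T_{jk}/\max\{D_{2j-1},D_{2k-2}\}.
\]
Define $f_\Delta=\sum_jc_j^2T_{jk}/D_{2j-1}$ and $b_\Delta=\sum_jc_k^2T_{jk}/D_{2k-2}$. Then $\sum_\Delta f_\Delta\le\tr\TT(\rho)\le1$ and $\sum_\Delta b_\Delta\le\tr\TT^\dagger(\sigma)\le1$. By the Cauchy--Schwarz inequality, the term $\Delta$ of $\av p$ is at most $\min\{f_\Delta,\beta b_\Delta\}$ for $\Delta>0$, and at most $\min\{\beta f_\Delta,b_\Delta\}$ for $\Delta<0$. In both cases it is at most $\frac{\beta}{1+\beta}(f_\Delta+b_\Delta)$. Hence $\av p\le2\beta/(1+\beta)$, which is bounded away from one.

\section{ACHIEVABILITY OF (\ref{eq:frontier})}\label{app:upper}

\subsection{Protocol construction}

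For integers $a,b\ge0$, an \emph{$(a,b)$-contraction} is an operator $Z:\HH\otimes\CC^{2^a}\to\HH\otimes\CC^{2^b}$ with $\|Z\|\le1$. It takes $a$ qubits from the bath and returns $b$. Its \emph{score} is the squared Hilbert--Schmidt norm
\[
f_Z(\psi,\phi)=\|(\langle\phi|\otimes1)Z(|\psi\rangle\otimes1)\|_2^2.
\]
Padding with zeros increases $a$ or $b$ without changing the score. The adjoint $Z^\dagger$ is a $(b,a)$-contraction, and $f_{Z^\dagger}(\phi,\psi)=f_Z(\psi,\phi)$.

\begin{lemma}\label{lem:bath}
Let $Z_1,\dots,Z_R$ be $(a,b)$-contractions with mean score $\bar f$, and let $0<c<1$. There is a protocol with $p\ge c\,2^{-a}\bar f(\psi,\phi)$ for all $\psi,\phi$, in which every successful run generates heat $b-a$. If $a=b=0$, all bath energies can be taken equal.
\end{lemma}

\begin{proof}
Let the bath be $\CC^R\otimes\bigoplus_{j=0}^{j_*}\CC^{2^j}$, with energy $j$ on the $j$th summand. All $j_*+1$ energy levels have the same Gibbs weight. For $0\le t\le j_*-\max\{a,b\}$, let $G$ map level $a+t$ to level $b+t$ by $Z_i\otimes1_{2^t}$, where $i$ is the value of the register $\CC^R$. Let $G$ vanish on the other levels. These blocks have orthogonal domains and orthogonal ranges, so $\|G\|\le1$. Add one ancilla qubit to the subsystem, identify $\HH$ with $\HH\otimes|0\rangle$, and set
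\[
U=\begin{pmatrix}G&\sqrt{1-GG^\dagger}\\ \sqrt{1-G^\dagger G}&-G^\dagger\end{pmatrix}.
\]
This operator is unitary. Only the block $G$ contributes to successful runs, and it raises the bath energy by $b-a$. Each level on which it acts contributes $2^{-a}\bar f/(j_*+1)$ to $p$. It remains to take $j_*$ large, or $j_*=0$ if $a=b=0$.
\end{proof}

The score is a bilinear pairing between a matrix that depends on $Z$ and a matrix that depends on $(\psi,\phi)$, both of finite size. By Carath\'eodory's theorem, any distribution over either argument can be replaced by one with finite support. In particular, the mean score of a random contraction is approximated, uniformly in $(\psi,\phi)$, by that of a finite list.

\begin{lemma}\label{lem:round}
Let $\TT$ be CP, with $\TT^\dagger(1)\le1$ and $\TT(1)\le\lambda$. For each $b$ there is a random $(0,b)$-contraction $Z$ such that, for all $\psi,\phi$,
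\[
\sqrt{\av f_Z(\psi,\phi)}\ge\sqrt{\langle\phi|\TT(\psi)|\phi\rangle}-\sqrt{\lambda2^{-b}}.
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_tM_t\otimes|g_t\rangle$, where the $M_t$ are Kraus operators and the $g_t\in\CC^{2^b}$ are independent complex Gaussian vectors with covariance $2^{-b}1$. Then $\av f_Y=\langle\phi|\TT(\psi)|\phi\rangle$, and Wick's formula gives
\[
\av\big(Y^\dagger Y-\TT^\dagger(1)\big)^2=2^{-b}\,\TT^\dagger(\TT(1))\le\lambda2^{-b}.
\]
Stack $Y$ above $\sqrt{1-\TT^\dagger(1)}$ to form $\tilde Y$. Write $\tilde Y=\tilde Z|\tilde Y|$ with $\tilde Z$ an isometry, and let $Z$ be the upper block of $\tilde Z$. Then
\[
\|(Y-Z)\psi\|^2\le\langle\psi|(|\tilde Y|-1)^2|\psi\rangle\le\langle\psi|(|\tilde Y|^2-1)^2|\psi\rangle.
\]
Since $|\tilde Y|^2-1=Y^\dagger Y-\TT^\dagger(1)$, the mean of the right side is at most $\lambda2^{-b}$. The claim follows from Minkowski's inequality.
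\end{proof}

\subsection{Two estimates}

Let $V$ and $W$ be Stinespring isometries of $\EE$ and $\FF$. Fix a finitely supported distribution over pairs $(\psi,\phi)$. From here on $\av$ is its expectation, and $\rho$ and $\sigma$ are the mean input and output. Define
\[
v=\max_Z\av f_Z(\psi,\phi),
\]
where $Z$ ranges over $(a,b)$-contractions. The first estimate says that, if $v$ is small, the forward channel can only connect large subspaces to much smaller ones.

\begin{lemma}\label{lem:block}
Let $P,\Pi$ be projectors on $\HH$, let $\xi>0$, and put $\tau=\sqrt v+2\xi$. If $\rk(P)\,\|\Pi\sigma\Pi\|\le\xi^42^b$, then
\[
\av\|(\langle\phi|\Pi\otimes1)VP\psi\|^2\le\tau^2.
\]
If $\rk(\Pi)\,\|P\rho P\|\le\xi^42^a$, then
\[
\av\|(\langle\psi|P\otimes1)W\Pi\phi\|^2\le\tau^2.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\xi^22^b$. Let $\Pi'\le\Pi$ be the spectral projector of $\Pi\EE(P)\Pi$ for eigenvalues above $\lambda$. Its rank is at most $\rk(P)/\lambda$, so $\av\|\Pi'\phi\|^2=\tr\Pi'\sigma\le\xi^2$. The map
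\[
\TT(X)=(\Pi-\Pi')\,\EE(PXP)\,(\Pi-\Pi')
\]
satisfies $\TT^\dagger(1)\le1$ and $\TT(1)\le\lambda$. By Lemma~\ref{lem:round} and the definition of $v$, we have $(\av\langle\phi|\TT(\psi)|\phi\rangle)^{1/2}\le\sqrt v+\xi$. Adding the contribution of $\Pi'$ proves the first claim. The second follows by exchanging the two directions and taking adjoints of the contractions.
\end{proof}

The second estimate bounds a matrix element of a contraction that is nearly triangular.

\begin{lemma}\label{lem:tri}
Let $\|X\|\le1$. Let $\{\psi_j\}$ and $\{\phi_k\}$ be two finite families, each of mutually orthogonal vectors. For any $t_j\in[0,\infty)$ and $t'_k\in(0,\infty]$,
\begin{multline*}
\Big|\sum_{j,k}\langle\phi_k|X|\psi_j\rangle\Big|\le\frac12\sum_jt_j\|\psi_j\|^2+\frac12\sum_k\frac{\|\phi_k\|^2}{t'_k}\\
+\sum_{t_j<t'_k}|\langle\phi_k|X|\psi_j\rangle|.
\end{multline*}
\end{lemma}

\begin{proof}
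In $\HH\otimes L^2[0,\infty)$, take $\Psi=\sum_j\psi_j\otimes\mathbf 1_{[0,t_j]}$ and $\Phi=\sum_k\phi_k\otimes\mathbf 1_{[0,t'_k]}/t'_k$, omitting terms with $t'_k=\infty$. The first two terms on the right add up to $(\|\Psi\|^2+\|\Phi\|^2)/2$. They therefore bound the modulus of
\[
\langle\Phi|X\otimes1|\Psi\rangle=\sum_{j,k}\min\{1,t_j/t'_k\}\langle\phi_k|X|\psi_j\rangle.
\]
The coefficients lie in $[0,1]$ and equal one unless $t_j<t'_k$.
\end{proof}

\subsection{Proof of achievability}

We treat (\ref{eq:frontier}) and (\ref{eq:noisy}) together. Let $\RS$ now denote the compact set of pairs with forward fidelity at least $\cos^2\theta_1$ and backward fidelity at least $\cos^2\theta_2$, where $\theta_1+\theta_2=\theta$. In the case of (\ref{eq:frontier}), $\theta_1=0$. We may assume that $\RS$ is nonempty.

Let $z$ be the least integer such that $\xi=2^{-z/4}\le\gamma^4/1600$, and set
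\[
a=\nu+z,\qquad b=q+\nu+z.
\]
We claim that every finitely supported distribution on $\RS$ has
\begin{equation}
v\ge v_0:=(\gamma^4/800)^2.\label{eq:value}
\end{equation}
The idea is to cut the spectra of $\rho$ and $\sigma$ into layers. If $v$ were small, each round trip would move the state down by a layer. There are too few layers for this to be compatible with the recovery fidelity.

\emph{Layers.} Define
\begin{align*}
x_j&=n-(m-1-j)(q+2\nu),&&0\le j\le m-1,\\
y_j&=x_j-(q+\nu)=x_{j-1}+\nu,&&1\le j\le m-1.
\end{align*}
For $j<m-1$, let $P_j$ project onto the eigenvalues of $\rho$ above $2^{-x_j}$, and let $P_{m-1}=1$. For $1\le j\le m-1$, let $\Pi_j$ project onto the eigenvalues of $\sigma$ above $2^{-y_j}$, and let $\Pi_0=0$ and $\Pi_m=1$. Both sequences are increasing, with $\rk P_j\le2^{x_j}$ and $\rk\Pi_j\le2^{y_j}$. Split each pair into the components $\psi_0=P_0\psi$ and
\begin{align*}
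\psi_j&=(P_j-P_{j-1})\psi,&&1\le j\le m-1,\\
\phi_k&=(\Pi_k-\Pi_{k-1})\phi,&&1\le k\le m.
\end{align*}

For each pair, choose unit vectors $e,e'$ in the two environments such that the contractions $X=(1\otimes\langle e|)V$ and $X'=(1\otimes\langle e'|)W$ satisfy
\[
\langle\phi|X|\psi\rangle\ge\cos\theta_1,\qquad\langle\psi|X'|\phi\rangle\ge\cos\theta_2.
\]
Lemma~\ref{lem:block} gives
\begin{equation}
\begin{aligned}
\av|\langle\phi_k|X|\psi_j\rangle|&\le\tau&&(1\le j<k\le m),\\
\av|\langle\psi_j|X'|\phi_k\rangle|&\le\tau&&(1\le k\le j\le m-1).
\end{aligned}\label{eq:small}
\end{equation}
Indeed, the product of rank and norm is at most $2^{x_j-y_j}=\xi^42^b$ in the first line, and at most $2^{y_k-x_{k-1}}=\xi^42^a$ in the second.

The component $\psi_0$ is also small:
\begin{equation}
\av\|\psi_0\|\le\sqrt\tau.\label{eq:bottom}
\end{equation}
Under (\ref{eq:noisy}) we have $x_0\le0$, so $P_0=0$. Under (\ref{eq:frontier}) we have $x_0\le q+\nu$, so the first part of Lemma~\ref{lem:block} applies with $P=P_0$ and $\Pi=1$. In this case $\theta_1=0$, which forces $X^\dagger\phi=\psi$. Hence $\av\|\psi_0\|^2=\av\langle\phi|X|\psi_0\rangle\le\tau$.

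\emph{Weights.} Put $\alpha=\pi/m$ and $\alpha_i=\theta_i+\gamma/2$, so that $\alpha_1+\alpha_2=\alpha$. Define
\begin{gather*}
u_j=\sin j\alpha,\qquad w_k=\sin(k\alpha-\alpha_1),\\
\chi_1=\frac{\sin\alpha_2}{\sin\alpha},\qquad\chi_2=\frac{\sin\alpha_1}{\sin\alpha}.
\end{gather*}
Here $u_0=u_m=0$, while $u_1,\dots,u_{m-1}$ and $w_1,\dots,w_m$ are positive. The addition formula for the sine gives $\chi_1\cos\alpha_1+\chi_2\cos\alpha_2=1$ and
\begin{equation}
\chi_1w_j+\chi_2w_{j+1}=u_j,\qquad\chi_1u_k+\chi_2u_{k-1}=w_k.\label{eq:sine}
\end{equation}
Both of the ratios
\begin{align*}
w_j/u_j&=\cos\alpha_1-\sin\alpha_1\cot j\alpha,\\
u_{k-1}/w_k&=\cos\alpha_2-\sin\alpha_2\cot(k\alpha-\alpha_1)
\end{align*}
are strictly increasing in their index, with $w_m/u_m=\infty$.

Apply Lemma~\ref{lem:tri} to $X$, with $t_j=w_j/u_j$ and $t'_k=w_k/u_k$. Apply it again to $X'$, with weight $u_{k-1}/w_k$ on the input $\phi_k$ and weight $u_j/w_{j+1}$ on the output $\psi_j$. With $j$ running over $1,\dots,m-1$, we obtain
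\begin{align*}
\cos\theta_1\le{}&\tfrac12\sum_j\frac{w_j}{u_j}\|\psi_j\|^2+\tfrac12\sum_k\frac{u_k}{w_k}\|\phi_k\|^2\\
&+\|\psi_0\|+R_1,\\
\cos\theta_2\le{}&\tfrac12\sum_j\frac{w_{j+1}}{u_j}\|\psi_j\|^2+\tfrac12\sum_k\frac{u_{k-1}}{w_k}\|\phi_k\|^2\\
&+\|\psi_0\|+R_2.
\end{align*}
The remainders $R_1$ and $R_2$ consist exactly of the terms in the two lines of (\ref{eq:small}), so $\av R_i\le m^2\tau/2$.

Add these inequalities with weights $\chi_1$ and $\chi_2$. By (\ref{eq:sine}), the sums over $j$ and $k$ contribute at most one in total. On the left, we use
\[
\cos\theta_i-\cos\alpha_i\ge1-\cos(\gamma/2)\ge\gamma^2/10.
\]
Averaging, using (\ref{eq:bottom}), and dividing by $\chi_1+\chi_2$ leaves
\[
\gamma^2/10\le\sqrt\tau+m^2\tau/2.
\]
Since $m\gamma\le\pi$, this fails whenever $\tau\le\gamma^4/400$. Thus $\sqrt v=\tau-2\xi\ge\gamma^4/800$, which proves (\ref{eq:value}).

\emph{A single protocol.} By the minimax theorem, (\ref{eq:value}) implies that some random $(a,b)$-contraction has mean score at least $v_0$ on every pair in $\RS$. Some finite list therefore has mean score above $v_0/2$ on $\RS$. Lemma~\ref{lem:bath}, with $c=1/2$, turns this list into a protocol with heat $b-a=q$ and
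\[
N\le\nu+z+\log(4/v_0)\le\nu+C\log(4/\gamma).
\]

\emph{Description length.} Let $\theta_1=0$ and let the channels be computable. Increasing $\theta$ by less than $\gamma/2$, we may take it to be rational. By continuity, the list can be chosen with rational complex entries and norms below one. A list is adequate exactly when
\begin{multline*}
\max\big\{\bar f(\psi,\phi)-v_0/2,\ 1-\langle\phi|\EE(\psi)|\phi\rangle,\\
\cos^2\theta-\langle\psi|\FF(\phi)|\psi\rangle\big\}
\end{multline*}
has a positive minimum over all pairs of unit vectors. This minimum is a computable number, so a parallel search finds an adequate list. The search needs programs for $\EE$ and $\FF$, the integers $n,q,\nu$, and the fixed number $\theta$. The protocol of Lemma~\ref{lem:bath} is computable from the list. This completes the proof of Result~\ref{res:upper}.

\section{DERIVATION OF (\ref{eq:clean1}) AND (\ref{eq:clean2})}\label{app:clean}

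\subsection{Entropy of the garbage}

Fix a finitely supported distribution on $\RS(\EE,\FF,\theta)$, with $\rho,\sigma,V,W$ as above and environments of dimension $4^n$. Since $\EE(\psi)=\phi$, we have $V\psi=\phi\otimes e$ for some unit vector $e$. Hence
\[
\varrho:=V\rho V^\dagger=\av(\phi\otimes e)\le\sigma\otimes1.
\]
Likewise, $W\phi$ has overlap at least $\cos\theta$ with some $\psi\otimes e'$. So $W\sigma W^\dagger$ is within trace distance $\sin\theta\le\theta$ of $\varrho'=\av(\psi\otimes e')$. From $\varrho'\le\rho\otimes1$ and the operator monotonicity of the logarithm, the von Neumann entropies satisfy $S(\varrho')\ge S(\rho)$.

The Fannes--Audenaert inequality \cite{audenaert} says that states in dimension $D$ at trace distance at most $\theta\le1/2$ have entropies within $\theta\log D+H_2(\theta)$. With $D=2^{3n}$, it gives $S(\rho)-S(\sigma)\le\eta$.

Let $\varrho=\sum_ir_iR_i$ and $\sigma\otimes1=\sum_js_j\Sigma_j$ be spectral decompositions, restricted to nonzero eigenvalues. Let $\omega$ be the random variable that equals $\log(s_j/r_i)$ with probability $r_i\tr R_i\Sigma_j$. Denote its averages by $\langle\cdot\rangle$. The operator $G_0=(\sigma^{-1/2}\otimes1)\varrho^{1/2}$, familiar from the Petz map, is a contraction because $\varrho\le\sigma\otimes1$. Therefore
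\[
\langle\omega\rangle=S(\rho)-S(\sigma)\le\eta,\qquad\langle2^{-\omega}\rangle=\tr\varrho\,G_0^\dagger G_0\le1.
\]
Since $|\omega|\le\omega+2\cdot2^{-\omega}$, we also have $\langle|\omega|\rangle\le\eta+2$.

Any contraction $G$ on the output and its environment defines a CP map $\TT(X)=\tr_{\rm env}GVXV^\dagger G^\dagger$. This map obeys $\TT^\dagger(1)\le1$ and
\begin{equation}
\TT(1)\le\tr_{\rm env}GG^\dagger,\qquad\av\langle\phi|\TT(\psi)|\phi\rangle\ge|\tr\varrho G|^2.\label{eq:filter}
\end{equation}
The last inequality follows from $\langle\phi|\TT(\psi)|\phi\rangle\ge|\langle\phi,e|G|\phi,e\rangle|^2$ and convexity.

\subsection{Small error with heat}

Put $h=8(\eta+2)/\delta$, and divide the real line into intervals of length $h$. Let $R^{(t)}$ and $\Sigma^{(t)}$ be the spectral projectors of $\varrho$ and $\sigma\otimes1$ for eigenvalues whose logarithm lies in the $t$th interval. Then $G=\sum_t\Sigma^{(t)}R^{(t)}$ is a contraction. If the $t$th interval starts at $l_t$, then $R^{(t)}\le2^{-l_t}\varrho$. Since $\tr_{\rm env}\varrho=\sigma$, it follows that $\tr_{\rm env}GG^\dagger\le2^h$.

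The number $\tr\varrho G$ is the probability that $\log r_i$ and $\log s_j$ fall in the same interval. Its average over a uniform shift of the intervals is at least $1-\langle|\omega|\rangle/h\ge1-\delta/8$. For some shift, (\ref{eq:filter}) therefore gives a map with $\TT^\dagger(1)\le1$, $\TT(1)\le2^h$ and mean fidelity at least $(1-\delta/8)^2$.

CP maps with these two constraints form a compact convex set. By the minimax theorem, one of them reaches this fidelity on all of $\RS$. Lemma~\ref{lem:round}, with $b=\lceil h+2\log(8/\delta)\rceil$, gives a mean score of at least $(1-\delta/4)^2>1-\delta/2$. Lemma~\ref{lem:bath} then yields (\ref{eq:clean1}).

\subsection{Small error without heat}

Now take $G=G_0$. Then $\tr_{\rm env}GG^\dagger\le1$, and $\tr\varrho G=\langle2^{-\omega/2}\rangle\ge2^{-\eta/2}$ by Jensen's inequality. By (\ref{eq:filter}) and the minimax theorem, there is one CP map with $\TT^\dagger(1)\le1$ and $\TT(1)\le1$ such that, throughout $\RS$,
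\[
F:=\langle\phi|\TT(\psi)|\phi\rangle\ge2^{-\eta}\ge1-\eta\ge\tfrac12.
\]

It remains to replace $\TT$ by a random unitary. Let $Y=\sum_tg_tM_t$, where the $M_t$ are Kraus operators of $\TT$ and the $g_t$ are independent standard complex Gaussians. Write $Y=Z|Y|$ with $Z$ unitary. Fix a pair in $\RS$, and let $\av$ now refer to the Gaussians. With $g=\langle\phi|Y|\psi\rangle$, write
\[
Y\psi=g\phi+\Delta,\qquad Y^\dagger\phi=\bar g\psi+\Delta'.
\]
The two constraints on $\TT$ show that $\av\|\Delta\|^2$ and $\av\|\Delta'\|^2$ are at most $1-F\le\eta$. The vector $w=\psi-(g/|g|)Z^\dagger\phi$ satisfies
\[
(|Y|+|g|)\,w=Z^\dagger\Delta-(g/|g|)\Delta'.
\]
Consequently,
\[
1-|\langle\phi|Z|\psi\rangle|^2\le\|w\|^2\le2(\|\Delta\|^2+\|\Delta'\|^2)/|g|^2.
\]

The Gaussian vector $\Delta$ is $g$ times a fixed vector, plus a centered vector independent of $g$. Hence $\av[\|\Delta\|^2\mid g]\le\eta(1+t)$, where $t=|g|^2/F$, and the same holds for $\Delta'$. The variable $t$ is exponential with mean one. The mean error is therefore at most
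\[
\int_0^\infty\min\{1,8\eta(1+1/t)\}\,e^{-t}dt\le C\eta\log(1/\eta).
\]
Lemma~\ref{lem:bath}, with $a=b=0$, now gives (\ref{eq:clean2}).

\end{document}
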